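# The Adaptivity Cost of Learning Transfers from a No-Regret Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that steers a learning agent with payments must first find out how much to pay. Helou (2026) proposes batched binary search, which uses $O(K\log(1/\varepsilon))$ batches to estimate $K$ minimal transfers to precision $\varepsilon$. We show that this is too few when the agent's regret is bounded only over the whole history. Learning in the optimal number of episodes takes $\Theta(K\log^2(1/\varepsilon))$ batches, and for fixed $K$ a logarithmic number loses a polynomial factor. The lower bounds allow randomization and arbitrary rules for ending a batch. The matching algorithm extends to ergodic Markov decision processes with unknown transitions. For two actions we obtain the trade-off for deterministic batched procedures in closed form. In particular, $m$ batches of equal length leave an error of order $1/m$, even against an agent with zero regret.

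## 1 Introduction

Insurers and online platforms increasingly deal with customers whose decisions are made by learning algorithms. A discount can induce such an agent to take a precaution or abate an externality, but the smallest effective discount is private information. Tariffs are also costly to revise. It therefore matters both how long the principal must experiment and how often she must change her offer.

Helou (2026) studies this interaction in a Markov decision process (MDP) and proposes a two-phase mechanism. Phase 1 estimates the minimal transfers by binary search over equal batches, and Phase 2 uses the estimates to steer the agent. The agent is assumed to have total regret at most $B=CT^\kappa$ against a fixed policy.

Such an agent can save. When offers vary, he can outperform a fixed policy and later spend the surplus on misleading choices. The longer each offer stays in place, the more he saves, and the savings compound as the search proceeds. This paper measures the effect.

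We prove three things: (i) a lower bound of order $K\log^2(1/\varepsilon)$ on the batches of any episode-optimal Phase 1; (ii) a matching algorithm, which also works in unknown ergodic MDPs; and (iii) a closed-form law for two actions. By that law, the best regret of a deterministic principal with $m$ scheduled batches is, up to a factor $O(m)$ and an additive $B$, the power mean
$$\Big(\frac{T^{1/m}+B^{1/m}}{2}\Big)^{m}.$$
The law also shows that the mechanism described by Helou does not attain its stated rate.

## 2 Related Work

Batched search for transfers comes from Scheid et al. (2024), who assume a regret bound on every batch separately. Liu and Ratliff (2025) instead assume an empirically greedy agent who occasionally explores. Neither model lets the agent freely spend what he has saved.

The closest work is Zhang, Lin, Chen and Sandholm (2025). They observe that negative regret obstructs binary search. They learn the utilities of any no-regret agent by gradient descent on the payments, which changes the offer in every round. We borrow their idea of driving the agent toward indifference and reading his utility from the average payment. Yorulmaz and Başar (2026) use $O(K\log(1/\varepsilon))$ epochs, but give the principal contexts that reset the agent's regret. The lower bounds in both papers count rounds. To our knowledge, the number of offers needed without resets has not been determined.

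Limited adaptivity is well studied in stochastic bandits (Perchet et al., 2016; Simchi-Levi and Xu, 2019). There, $O(\log\log T)$ batches suffice for a fixed number of arms, and the noise does not grow with past experiments.

Our hard agent reveals information along a stopped random walk. This device comes from repeated games with incomplete information (Aumann and Maschler, 1995; Mertens and Zamir, 1977; Sandomirskiy, 2015). The interval of values consistent with low regret in Section 4 is a rationalizable set in the sense of Nekipelov, Syrgkanis and Tardos (2015).

## 3 Batched Incentive Design in Principal–Agent MDPs

### 3.1 Setting

The MDP has $S$ states, $K\ge2$ actions and horizon $H$. The state includes the step number, and we write $d=SK$. The agent's reward $r$ and the principal's reward $r_p$ lie in $[0,1]^d$. A policy $\pi$ has occupancy measure $\mu^\pi$. As a quantitative form of ergodicity, we assume that every policy reaches every state with probability at least a known $\nu>0$.

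In episode $k$ the principal posts $\tau_k\in\mathbb R_+^d$. The agent sees it and chooses a policy with occupancy $\mu_k$. The principal observes the indicator $X_k\in\{0,1\}^d$ of the visited state–action pairs. She knows neither $r$ nor the transitions.

For a reward $w$ with optimal value functions $V_w,Q_w$, let $\operatorname{gap}_w(s,a)=V_w(s)-Q_w(s,a)$. The minimal transfers are $\tau^\star=\operatorname{gap}_r$.

In the **one-state model**, $S=H=\nu=1$ and the agent picks an action $a_k$, so $\mu_k=X_k=e_{a_k}$. All our lower bounds hold in this special case.

### 3.2 Players' Behaviors

**Definition 1 (Agent Rationality).** The agent is *$B$-rational* if, however the transfers are chosen,
$$\sum_{l\le k}\langle r+\tau_l,\ \mu^\pi-\mu_l\rangle\le B\qquad\text{for all }k\text{ and }\pi .$$

Helou imposes this at $k=T$, with high probability, against a policy optimal for the agent's own reward. Read literally, that permits an agent who ignores transfers, so we compare with every fixed policy. Our hard agents satisfy both readings. Imposing the bound at every $k$ is natural, because posting $\tau^\star$ from then on makes all policies tie and freezes the regret.

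**Definition 2 (Batched Procedure).** A *batch* is a run of consecutive episodes with the same transfer. An *$(n,m)$-procedure* uses at most $n$ episodes and $m$ batches and outputs $\hat\tau$. It knows $B$, may randomize, and may end a batch at any time. It *succeeds* if $\|\hat\tau-\tau^\star\|_\infty\le\varepsilon$.

### 3.3 Principal's Algorithm

The algorithm keeps the agent's action frequencies balanced with a barrier whose gradient is updated lazily. Let $\Pi x(s,a)=x(s,a)-\frac1K\sum_{a'}x(s,a')$, and set
$$n=\Big\lceil\frac{64HKB}{\nu\varepsilon}\Big\rceil,\quad t_k=\frac BH+k,\quad \Lambda=\ln\frac{t_n}{t_0},\quad \rho=\frac{\nu}{2000\Lambda},\quad A=\frac{64KH\sqrt d}{\nu}.$$

**Tracking.** Let $Y_k=\frac{2K}{\nu}\Pi X_k$ and $z_k=\mathbf 1+\frac1{t_k}\sum_{l\le k}Y_l$. Let $\psi(z)=1/z-\ln z$. Keep a reference vector $\tilde z$, initially $\mathbf 1$. After episode $k$, reset $\tilde z(x)$ to $z_k(x)$ in every coordinate $x$ with $|\psi(z_k(x))-\psi(\tilde z(x))|\ge\rho$. Then put $g_k=\frac2d\tilde z^{-3}$ coordinatewise, starting from $g_0=\frac2d\mathbf 1$.

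**Transfers.** Let $p_1=g_0/t_0$ and $p_{k+1}=p_k+(g_k-g_{k-1})/t_k$. Post
$$\tau_k=\frac{4KB}{\nu}\Pi p_k+A\mathbf 1 .$$
The transfer changes only after a reset. As a safeguard, stop all resets if $\phi_k=\frac1d\sum_x z_k(x)^{-2}$ ever exceeds $4$.

**Output.** Let $\bar\tau=\frac1{t_n}\sum_{k\le n}\tau_k$. Return $\operatorname{gap}_{-\bar\tau}$, computed with the empirical transition kernel.

### 3.4 Main Results

Both theorems are proved in the Appendix. Write $L=\ln(1/\varepsilon)$.

**Theorem 1 (Cost of Limited Adaptivity).** There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $B\ge1$ and $\varepsilon\le\min\{\varepsilon_0,K^{-4}\}$. In the one-state model, suppose an $(n,m)$-procedure succeeds with probability at least $2/3$ for every $r$ and every $B$-rational agent. Then
$$n\ge c\,\frac{KB}{\varepsilon}\max\Big\{1,\Big(\frac{KL^2}{m+KL}\Big)^{1/4}\Big\} \tag{1}$$
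and
$$n\ge c\,\frac{B}{\varepsilon}\exp\Big(\frac{c\,L^2}{m+L}\Big). \tag{2}$$

**Theorem 2 (Matching Algorithm).** Let $\varepsilon,\delta\in(0,1)$. Assume one of the following.

(a) The model has one state and $B\ge CK^2\ln(K/\varepsilon)$, for a suitable absolute constant $C$.

(b) $B\ge \operatorname{poly}(S,K,H,1/\nu)\ln(2/\delta)/\varepsilon$, for a suitable fixed polynomial.

Then the algorithm posts transfers in $[0,2A]$ and uses
$$O\Big(\frac{HKB}{\nu\varepsilon}\Big)\text{ episodes}\quad\text{and}\quad O\Big(\frac{SK}{\nu^2}\ln^2\frac{HK}{\nu\varepsilon}\Big)\text{ batches.}$$
It always succeeds in case (a), and succeeds with probability at least $1-\delta$ in case (b).

**Corollary 1 (Batch Complexity).** Fix a sufficiently large constant $C_0$. In the one-state model, let $\varepsilon\le K^{-4}$ be small enough and let $B\ge CK^2\ln(K/\varepsilon)$. The number of batches needed to succeed with probability $2/3$ within $C_0KB/\varepsilon$ episodes is $\Theta(K\log^2(1/\varepsilon))$.

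*Proof.* Inequality (1) gives $m+KL\ge(c/C_0)^4KL^2$. Theorem 2(a) gives the converse. ∎

By (2), for fixed $K$, any procedure with $O(\log(1/\varepsilon))$ batches needs $B\varepsilon^{-1-\Omega(1)}$ episodes.

The idea behind Theorem 1 is as follows. The agent acts greedily on beliefs that converge to $r$ through $M\approx m$ random jumps, of size $\Delta/t$ at time $t$. The jumps are evenly spread over about $L$ units of logarithmic time. His errors have random signs and cost only about $\Delta\sqrt{M/K}$, which we set equal to $B$. The jumps that the principal leaves unanswered earn him about $\Delta L$ in total. This far exceeds $B$ when $M\ll KL^2$.

## 4 A Closed-Form Law for Two Actions

### 4.1 Preliminaries

Consider the one-state model with actions $0$ (reject) and $1$ (accept). Let $\theta=r(0)-r(1)\in[0,1]$, so that $\tau^\star=(0,\theta)$. Only the price $p=\tau(1)-\tau(0)$ matters to the agent. Rationality says that at all times
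$$F_1(\theta)=B+\sum_{\text{accepted}}(p_k-\theta)\ge0,\qquad F_0(\theta)=B+\sum_{\text{rejected}}(\theta-p_k)\ge0 .$$
Any transcript satisfying these inequalities is produced by some $B$-rational agent. He follows it while the offers match, and best responds afterwards.

Call a procedure *scheduled* if it is deterministic and fixes the length $\ell_j$ of batch $j$ when that batch begins. Helou's Phase 1 is of this type. In this section, put
$$t_j=2B+\ell_1+\dots+\ell_j,\qquad \omega=\prod_{j=1}^m\Big(2-\frac{t_{j-1}}{t_j}\Big)^{-1}.$$

### 4.2 The Estimation Problem

**Proposition 1 (Contraction per Batch).**

(a) Let $B\ge0$ and $0<w_0\le1$. Every scheduled procedure has a transcript that is rational for all $\theta$ in a subinterval of $[0,w_0]$ of length $w_0\omega$. Here $\omega$ is evaluated on that transcript.

(b) Let $B>0$. For any batch lengths, some scheduled procedure with prices in $[-1,2]$ confines $\theta$ to an interval of length at most $3\omega$.

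*Proof.* Maintain weights $a,b$, initially both $B$, and an interval $[\theta^-,\theta^+]$ of width $w$. Let $t=a+b$. For a batch of length $\ell$, define
$$p^*=\frac{(a+\ell)\theta^-+(b+\ell)\theta^+}{t+2\ell}.$$
After $i$ acceptances and $\ell-i$ rejections, update
$$\theta^+\leftarrow\frac{a\theta^++ip^*}{a+i},\qquad \theta^-\leftarrow\frac{b\theta^-+(\ell-i)p^*}{b+\ell-i},$$
and add $i$ to $a$ and $\ell-i$ to $b$. An endpoint with no new observations is left unchanged.

The upper endpoint falls by $\frac{i}{a+i}\cdot\frac{(a+\ell)w}{t+2\ell}\ge\frac{iw}{t+2\ell}$. Likewise, the lower endpoint rises by at least $\frac{(\ell-i)w}{t+2\ell}$. So the width is multiplied by at most
$$\frac{t+\ell}{t+2\ell}=\Big(2-\frac{t_{j-1}}{t_j}\Big)^{-1},$$
with equality when $i\in\{0,\ell\}$.

For (a), start from $[0,w_0]$. Accept the whole batch if $p\ge p^*$, and otherwise reject it. The inequalities
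$$F_1(\theta)\ge a(\theta^+-\theta),\qquad F_0(\theta)\ge b(\theta-\theta^-) \tag{3}$$
hold initially on $[0,w_0]$ and are preserved. The intervals are nested, and $F_0,F_1$ vary linearly within a batch. Hence every $\theta$ in the final interval is rational at all times.

For (b), start from $[-1,2]$ and always post $p^*$. At the true $\theta$, the reverse of (3) holds initially and is preserved. Since $F_0,F_1\ge0$, the interval contains $\theta$. ∎

**Corollary 2 (Minimax Error).** Let
$$\omega(n,m)=\Big(2-\big(1+\tfrac n{2B}\big)^{-1/m}\Big)^{-m}.$$
The least worst-case error of a scheduled $(n,m)$-procedure is at least $\omega(n,m)/2$. It is at most $2\omega(n,m)$ if $m\le B^2$. If all batches have equal length, the worst-case error is at least $\frac1{2(m+1)}$, even when $B=0$.

*Proof.* Let $f(u)=\ln(2-e^{-u})$ and $u_j=\ln(t_j/t_{j-1})$. Then $\ln(1/\omega)=\sum_j f(u_j)$ and $\sum_j u_j\le\ln(1+n/2B)$. On $[0,\infty)$, the function $f$ is increasing and $-2\le f''\le0$. Jensen's inequality gives $\omega\ge\omega(n,m)$.

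Conversely, take a geometric sequence from $2B$ to $2B+n$ and round each $t_j-2B$ up to an integer. Each $u_j$ is within $1/(2B)$ of the mean of the $u_j$. Taylor's theorem gives $\omega\le e^{m/(4B^2)}\omega(n,m)$. The interval in (b) then has length at most $4\omega(n,m)$, and we output its midpoint.

For equal lengths $\ell$, the product telescopes to $\frac{2B+\ell}{2B+(m+1)\ell}\ge\frac1{m+1}$. ∎

Step 2 of the proof of Helou's Theorem 1 asserts error $T^{-\beta}$ after $O(\log T)$ equal batches. By Corollary 2, the worst-case error is $\Omega(1/\log T)$.

### 4.3 Consequences for Regret

Over $T\ge4B$ episodes, with $B\ge1$, define the principal's regret and the welfare regret by
$$R_p=\sum_{k\le T}\Big[\max_a(r_p-\tau^\star)(a)-(r_p-\tau_k)(a_k)\Big],\qquad R_{\rm sw}=\sum_{k\le T}\Big[\max_a(r+r_p)(a)-(r+r_p)(a_k)\Big].$$
Let $\mathcal M=\big((T^{1/m}+B^{1/m})/2\big)^m$, so that $\mathcal M\ge\sqrt{BT}\ge2B$. The identity $(2-(B/\mathcal M)^{1/m})^{-m}=\mathcal M/T$ gives
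$$\omega(2\mathcal M,m)\le \mathcal M/T\le\omega(\mathcal M,m). \tag{4}$$

**Proposition 2 (Power-Mean Law).** Let $m\le B^2$, and let the principal know $r_p$. The minimax value of $R_p$ over scheduled mechanisms with $m$ batches in total lies between $\mathcal M/(2m)-B$ and $O(\mathcal M)$.

*Proof.* For the lower bound, take $r_p=(0,1)$ and $w_0=1/2$. Each rejection adds at least $1/2$ to $R_p$, and each acceptance adds at least $p-\theta$. The agent treats a batch in one of three ways.

- If $p\ge\theta^+$, he accepts and leaves the batch out of the updates and of (3). This only increases the true $F_1$.
- If $p<\theta^+$ and $\ell\le\mathcal M/m$, he follows Proposition 1(a).
- Otherwise he sets $\theta=\theta^+$, rejects the batch and best responds afterwards. Since $F_1\ge0$, this gives $R_p\ge\mathcal M/(2m)-B$.

If the third case never occurs, the updating batches have total length at most $\mathcal M$. By (4), the final width is $w\ge\mathcal M/(2T)$. Take $\theta=\theta^-$. Rejections and omitted acceptances each cost at least $w$. By (3), the other acceptances cost in total at least $w$ times their number, minus $B$. Hence $R_p\ge wT-B\ge\mathcal M/2-B$.

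For the upper bound, let $n=\lceil2\mathcal M\rceil$. If $n\ge T$, which includes the case $m=1$, pay nothing. Otherwise run the search of Corollary 2 with $n$ episodes and $m-1$ batches, implementing a price $p$ by $\tau=(\max\{-p,0\},\max\{p,0\})$. Since $f$ is increasing and $f\le\ln2$, we have $\omega(n,m-1)\le2\omega(n,m)$. So the final width is at most $\bar w=8\mathcal M/T$, and $F_0,F_1\le(2B+n)\bar w$.

In the last batch, post the point $p$ of $[\theta^--\bar w,\theta^++\bar w]$ nearest to $v=r_p(1)-r_p(0)$. Since $|p-\theta|\le2\bar w$, a response that the principal weakly prefers costs her at most $2\bar w$. She has a strict preference only if $p$ is an endpoint. In that case the opposite response lowers $F_0$ or $F_1$ by at least $\bar w$, so it occurs at most $2B+n$ times. No episode costs more than $3$, so $R_p=O(\mathcal M)$. ∎

For $B=T^\kappa$ with $0<\kappa<1$, and $m=\lfloor\lambda\ln T\rfloor$, the minimax regret exponent is therefore exactly
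$$\frac{1+\kappa}2+\lambda\ln\cosh\frac{1-\kappa}{2\lambda}. \tag{5}$$
This exceeds $(1+\kappa)/2$ for every $\lambda>0$.

**Corollary 3 (Welfare of Two-Phase Mechanisms).** Let Phase 1 be a scheduled procedure with $m$ batches and at most $T/2$ episodes that does not use $r_p$. Suppose Phase 2 works perfectly, so that the agent always plays a maximizer of $r_p-\hat\tau$. Then $R_{\rm sw}\ge\mathcal M/16$ on some instance. With equal batches, $R_{\rm sw}\ge T/(16(m+1))$ on some instance.

*Proof.* Take the transcript of Proposition 1(a) with $w_0=1/2$, and let $n$ be its length. Some consistent $\theta$ is at distance at least $\omega/4$ from $\hat\theta=\hat\tau(1)-\hat\tau(0)$. We may still choose $v=r_p(1)-r_p(0)$, and acceptance changes welfare by $v-\theta$.

One of the choices $v=\theta\pm1/2$ makes Phase 1 cost at least $n/4$. Alternatively, choose $v$ between $\theta$ and $\hat\theta$, at distance $\omega/8$ from $\theta$. Then Phase 2 plays the wrong action and costs at least $T\omega/16$. If $n<\mathcal M$, then $\omega\ge\mathcal M/T$ by (4). With equal batches, $\omega\ge1/(m+1)$. ∎

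This corollary concerns mechanisms built on estimated minimal transfers. A principal who knows $r_p$ and hands it over in full obtains $R_{\rm sw}\le B$ without any search.

## 5 Numerical Illustration

We evaluate the formulas of Section 4. With $m=\lambda\log_2(1/\varepsilon)$ scheduled batches, $\lambda>1$ and $m\le B^2$, Corollary 2 gives an optimal episode count of $B(1/\varepsilon)^{x+o(1)}$, where $x=-\lambda\log_2(2-2^{1/\lambda})$.

| Multiple $\lambda$ of the binary-search batch count | 1.5 | 2 | 4 | 8 |
|---|---|---|---|---|
| Episode exponent $x$ | 1.92 | 1.54 | 1.21 | 1.09 |

The exponent diverges as $\lambda\downarrow1$. For $\kappa=1/2$, the regret exponent (5) equals $0.810$, $0.781$ and $0.766$ at $m=\frac12\ln T$, $\ln T$ and $2\ln T$. Its limit is $0.75$.

## 6 Conclusion

Against an agent who can save regret, episode-optimal estimation of transfers needs a full logarithmic factor more batches than binary search uses. A lazily updated barrier attains this count.

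The squared-logarithm bound uses a regret budget that is available from the first episode, as in a fixed-horizon guarantee. We do not claim it for agents whose regret is at most $Ck^\kappa$ at every time $k$, although the equal-batch bound applies to them. The closed-form law is proved only for scheduled procedures. The best dependence on $S$, $H$ and $\nu$ in Theorem 2 remains open.

## Appendix

### A. Proof of Theorem 1

Extend the procedure by repeating its last transfer forever. The agent's *slack* against action $j$ is $B$ minus his regret so far against $j$. A best response lowers no slack, and the agent best responds whenever we prescribe nothing else.

We draw $r$ and the agent's coins independently of the principal's coins, so that the agent is $B$-rational for every draw. It suffices to make the overall success probability less than $2/3$, since some fixed draw then defeats the procedure. Put $\eta=40\varepsilon$ and $\sigma=400\varepsilon$, and let $\zeta$ be uniform on $[0,\sigma)^K$.

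**Step 1: Slack Hides Rewards.**

**Lemma 1.** Condition on a history and a vector $q$ that are independent of $\zeta$, and let $r=q+\zeta$. Suppose that, for every $\zeta$, all slacks are at least $\beta\ge0$, and those in a nonempty set $\mathcal J$ are at least $\beta+G$. If
$$n\le\frac1\eta\max\Big\{G,\ \frac{|\mathcal J|\sqrt{G\beta}}{10}\Big\},$$
then the agent can continue rationally so that the procedure succeeds with probability at most $0.4$.

*Proof.* Draw $J\in\mathcal J$ and $\chi\in[0,\eta]$ uniformly. Let $\zeta'=\zeta+\chi e_J \bmod\sigma$, which is independent of $(J,\chi)$. In the *ideal run*, the agent plays $n$ more episodes, best responding as if his reward were
$$\tilde r=q+\zeta'-\tfrac Gn\mathbf 1_{\mathcal J}.$$
The ideal transcript, its output and $\zeta'$ are jointly independent of $(J,\chi)$. The real agent follows this run, but switches to true best responses just before any slack would become negative.

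With probability at least $0.9$ no reduction modulo $\sigma$ occurs, and then $r-\tilde r=\frac Gn\mathbf 1_{\mathcal J}-\chi e_J$. Let $N_i$ count the plays of $i$ in the new episodes. The new regret against $j$ is at most
$$\sum_k\langle r-\tilde r,e_j-e_{a_k}\rangle\le G\,\mathbf 1\{j\in\mathcal J\}+\eta N_J-\frac Gn\sum_{i\in\mathcal J}N_i .$$
So the two runs agree provided that, at all times,
$$\eta N_J-\frac Gn\sum_{i\in\mathcal J}N_i\le\beta. \tag{6}$$

This is immediate if $n\le G/\eta$. Otherwise, call $J$ *bad* if it is among the first $\lfloor|\mathcal J|/10\rfloor$ members of $\mathcal J$ whose count exceeds $\beta/\eta$, or if its final count exceeds $10n/|\mathcal J|$. By independence, $J$ is bad with probability at most $0.2$.

Suppose $J$ is not bad. While $N_J\le\beta/\eta$, (6) holds. Afterwards, at least $|\mathcal J|/10$ counts exceed $\beta/\eta$, so the left side of (6) is at most
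$$\frac{10\eta n}{|\mathcal J|}-\frac{G|\mathcal J|\beta}{10n\eta}\le0 .$$

Finally, fix $j\ne J$. A successful output gives $r_J-r_j=(q+\zeta')_J-(q+\zeta')_j-\chi$ to within $2\varepsilon$. In the ideal run, this locates $\chi$ with probability at most $4\varepsilon/\eta=0.1$. The total is $0.1+0.2+0.1$. ∎

**Step 2: A Greedy Agent with Moving Beliefs.** Assign to each episode a positive duration $\operatorname{dur}(a)$ depending on the action played. This defines a clock $s$. Let $a(s)$ and $\tau(s)$ be the action and transfer in force at time $s$, and put
$$R_j(s;x)=\int_0^s\langle x+\tau(u),\ e_j-e_{a(u)}\rangle\,du .$$

**Lemma 2.** Let $M\ge\max\{K,400\}$ be an integer, $0<y\le1$, $t_0\ge1$ and $q\in\mathbb R^K$. Suppose all durations are at most $yt_0/2$. There is a random vector $D$, determined by $(K,M,y,t_0)$ and fresh coins, with $\|D\|_\infty\le1/(16t_0)$. Using only $q$, these coins and the observed play, the agent can play a *stage* of clock length at most $2t_0e^{yM}$ such that:

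(a) always, $R_j(s;q+D)\le1/4$ for all $j$ throughout the stage;

(b) with probability at least $0.96$, either the transfer changes more than $M/30$ times during the stage, or at least $K/5$ actions finish with $R_j(s;q+D)\le1/4-\Gamma$, where $\Gamma=10^{-6}y\sqrt{KM}$.

*Construction.* Let $h=\lceil30\sqrt{M/K}\rceil$, $\Delta=1/(32h)$ and $t_b=t_0e^{yb}$. For $b=0,\dots,M-1$, draw a uniform action $I_b$ and a uniform sign $\xi_b$.

Each action $j$ has a walk $Z_j$ starting at $0$. At time $t_b$, put $\tilde\xi_b=\xi_b$ if $|Z_{I_b}|<h$ and $\tilde\xi_b=0$ otherwise, and add $\tilde\xi_b$ to $Z_{I_b}$. Thus $|Z_j|\le h$ always. Define the belief
$$q(s)=q+\sum_{b:\,t_b\le s}\tilde\xi_b\frac{\Delta}{t_b}e_{I_b},\qquad D=q(\infty)-q .$$
The increment of a walk over any time interval is at most $2h$ in absolute value. Summation by parts therefore gives
$$\|q(\infty)-q(s)\|_\infty\le\frac{2h\Delta}{\max\{s,t_0\}}. \tag{7}$$
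Taking $s=0$ bounds $D$.

In an episode starting at time $s$, the agent plays a maximizer of $q(s)+\tau$. Let $N_i(s)$ be the clock time spent on action $i$, and put
$$U(s)=\sum_{b:\,t_b\le s}\tilde\xi_b\,N_{I_b}(t_b)/t_b .$$
The stage consists of the episodes starting before the first $t_b$ with $|U(t_b)|\ge h$, or before $t_M$ if there is none. Episodes are shorter than the gaps between jumps. So $|U|\le h+1$ throughout the stage, and its length is at most $2t_M$.

*Proof of (a).* Split the regret as
$$R_j(s;q+D)=\int_0^s\langle q(u)+\tau(u),e_j-e_{a(u)}\rangle\,du+\int_0^s\langle q(\infty)-q(u),e_j-e_{a(u)}\rangle\,du. \tag{8}$$
The second integral equals
$$\Delta\big(Z_j(s)-U(s)\big)+\langle q(\infty)-q(s),\ se_j-N(s)\rangle .$$
By (7), this is at most $(2h+1)\Delta+4h\Delta$.

The first integrand is nonpositive, except during the remainder of an episode interrupted by a jump $b$, where it is at most $\Delta/t_b$. These exceptions contribute at most $\sum_b\frac{yt_0}2\cdot\frac\Delta{t_b}\le\Delta$. The total is at most $(6h+2)\Delta\le1/4$. ∎

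**Step 3: Unanswered Jumps Create Slack.**

*Proof of (b).* To estimate probabilities, let greedy play continue until $t_M$. This agrees with the stage unless the stage stops early.

For each $b$, rank the actions by $q(t_b-)+\tau$, where $\tau$ is the transfer of the last episode starting before $t_b$. This ranking and $N(t_b)$ are determined before $(I_b,\xi_b)$ is used. Call $b$ *promising* if $\xi_b=1$ and $I_b$ is among the top $\lceil K/2\rceil$ actions. We exclude three events.

- *The stage stops early.* The martingale $U$ has total variance at most $M/K$. By Kolmogorov's inequality, this event has probability at most $M/(Kh^2)\le1/900$.
- *At least $M/30$ indices have $\tilde\xi_b=0$.* Since $\mathbb EZ_j^2\le M/K$, each index has $\tilde\xi_b=0$ with probability at most $1/900$. By Markov's inequality, this event has probability at most $1/30$.
- *Fewer than $M/6$ indices are promising.* Each index is promising with conditional probability at least $1/4$. By Hoeffding's inequality, this event has probability at most $e^{-M/72}<0.004$.

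These probabilities sum to less than $0.04$. Suppose none of the events occurs and the transfer changes at most $M/30$ times. Call $b$ *good* if it is promising, $\tilde\xi_b=1$, and no episode starting in $[t_b,t_{b+1})$ changes the transfer. There are $g\ge M/6-2M/30=M/10$ good indices.

Take a good $b$ and an action $j$ among its bottom $\lfloor K/2\rfloor$. After the jump, $I_b$ leads $j$ by at least $\Delta/t_b$. So the first integrand of (8) is at most $-\Delta/t_b$ on $[t_b+yt_0/2,\,t_{b+1})$. This interval has length at least $yt_b/2$, so $b$ credits $j$ with at least $y\Delta/2$.

Each good index credits at least $K/3$ actions. If $x$ actions are credited at least $g/6$ times, then $xg+(K-x)g/6\ge gK/3$, so $x\ge K/5$. For each of them, the bound in (a) improves by at least
$$\frac{My\Delta}{120}=\frac{My}{3840h}\ge\Gamma,$$
where we used $h\le31\sqrt{M/K}$. ∎

**Step 4: Proof of (1).** Apply Lemma 1 to the empty history, with $q=\frac12\mathbf 1$, $\beta=G=B/2$ and all actions in $\mathcal J$. This gives $n\ge cKB/\varepsilon$, which proves (1) when $m>KL^2$.

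Otherwise, apply Lemma 2 with
$$q=\tfrac12\mathbf 1,\quad M=30m+\lceil400KL\rceil,\quad y=\frac L{4M},\quad t_0=\varepsilon^{-1/2},\quad \operatorname{dur}\equiv\frac1B .$$
Here $M\le431KL^2$ and $K\le\varepsilon^{-1/4}$. So $yt_0\ge\varepsilon^{-1/4}/(1724L)\ge2$ for small $\varepsilon_0$, and the durations are admissible.

Let $r=q+D+\zeta\in[0,1]^K$. The stage has clock length at most $2\varepsilon^{-3/4}$, so $\zeta$ changes each $R_j$ by at most $800\varepsilon^{1/4}\le1/8$. The true regret is $B\,R_j(s;r)$. Hence all slacks stay at least $B/2$. With probability at least $0.96$, at least $K/5$ of them finish at or above $B/2+\Gamma B$.

On that event, use Lemma 1 with $\beta=B/2$ and $G=\Gamma B$. The overall success probability is at most $0.44$ unless $n>KB\sqrt{\Gamma/2}/(50\eta)$. Since $\Gamma=\frac14 10^{-6}\sqrt{KL^2/M}$, (1) follows.

**Step 5: Compounding and Proof of (2).** We may assume $K=2$. For larger $K$, give actions $2,\dots,K$ a common reward and let the best paid of them stand for action $2$.

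For a large absolute constant $C_1$, set
$$\ell=C_1(1+m/L),\quad M=\lfloor10^{-18}\ell^2\rfloor,\quad y=\ell/M,\quad i^*=\lfloor L/(4\ell)\rfloor .$$
If $i^*=0$, (2) follows from (1) after decreasing $c$. Otherwise we have
$$M\ge400,\qquad 1/\ell\le y\le1,\qquad \Gamma\ge256,\qquad i^*M\ge90m .$$

Play stages $i=1,\dots,i^*$ with independent coins. Stage $i$ uses $t_0=e^{2i\ell}$ and $q=\frac12\mathbf 1+D_1+\dots+D_{i-1}$. The true reward is $r=\frac12\mathbf 1+\sum_iD_i+\zeta\in[0,1]^2$, which does not depend on the play.

Maintain lower bounds $\beta_1,\beta_2$ on the slacks, initially $B$. In each stage set
$$\operatorname{dur}(1)=1/\beta_2,\qquad \operatorname{dur}(2)=1/\beta_1 .$$
Only episodes of the other action contribute to the regret against $j$. So the true regret against $j$ within the stage is exactly $\beta_jR_j(s;r)$.

Stage $i$ has clock length at most $2e^{(2i+1)\ell}\le2\varepsilon^{-3/4}$. The later vectors $D_{i'}$ have total sup-norm at most $e^{-(2i+2)\ell}/8$, so they change $R_j$ by at most $e^{-\ell}/2\le1/8$. The vector $\zeta$ also changes it by at most $1/8$. Hence the stage never uses more than $\beta_j/2$ of slack $j$, and the agent stays rational.

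At the end of the stage, replace $\beta_j$ by $256\beta_j$ if $R_j(s;q+D_i)\le1/4-\Gamma$, and by $\beta_j/2$ otherwise. These remain valid lower bounds and do not depend on $\zeta$. Durations in stage $i$ are at most $2^{i-1}\le yt_0/2$, as Lemma 2 requires.

At most $30m/M\le i^*/3$ stages contain more than $M/30$ changes. By Markov's inequality, with probability at least $0.88$ the event in Lemma 2(b) fails in at most $i^*/3$ stages. In that case at least $i^*/3$ stages multiply some $\beta_j$ by $256$, and finally
$$\beta_1\beta_2\ge4^{-i^*}512^{i^*/3}B^2=2^{i^*}B^2 .$$

Apply Lemma 1 to the action with the larger $\beta_j$, with $\beta=0$ and $G=2^{i^*/2}B$. The overall success probability is at most $0.52$ unless $n>G/\eta$. Since $i^*\ge\frac{L^2}{4C_1(m+L)}-1$, this proves (2). ∎

### B. Proof of Theorem 2

Adding a constant to all transfers affects neither regrets nor gaps, so we drop the term $A\mathbf 1$. In both cases, the assumption on $B$ gives $t_0\ge80dK/(\nu\rho)$.

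**Step 1: Accounting.** Induction and summation by parts give
$$t_kp_{k+1}=\sum_{l\le k}p_l+g_k,\qquad p_{k+1}=\frac{g_k}{t_k}+\sum_{0\le l<k}g_l\Big(\frac1{t_l}-\frac1{t_{l+1}}\Big).$$
Resets occur only when $\phi\le4$, so the coordinates of $g_l$ lie in $[0,16\sqrt d]$. Those of $p_k$ therefore lie in $[0,16\sqrt d/t_0]$, and $\|\tau_k\|_\infty\le A$. This gives the stated range of the posted transfers.

Put $\bar Y_k=z_k-\mathbf 1$ and $C_k=\sum_{l\le k}\langle p_l,Y_l-\bar Y_k\rangle$. Since $Y_{k+1}-\bar Y_{k+1}=t_k(z_{k+1}-z_k)$, we obtain
$$C_{k+1}-C_k=\langle g_k,\ z_{k+1}-z_k\rangle. \tag{9}$$

**Step 2: Counting Resets.** Suppose $z_l>0$ and $\phi_l\le4$ for all $l<k$. Fix $l<k$ and a coordinate $x$. Write $z=z_l(x)$ and $v=1/z\le2\sqrt d$.

The coordinates of $Y$ lie in $[-2/\nu,2K/\nu]$. So one episode moves $z$ by at most $4K/(\nu t_0)\le\rho/(20d)\le z/2$. In particular, $z_k>0$. Along this move $|\psi'|\le4v^2+2v\le20d$, so $\psi(z)$ changes by at most $\rho$.

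The coordinate $z$ can fall by at most $(z+2/\nu)/t_{l+1}$. Hence $\psi(z)$ rises by at most
$$\frac{4(v^2+v)(z+2/\nu)}{t_{l+1}}\le\frac{8(1+v)^2}{\nu\,t_{l+1}} .$$
Since $\phi_l\le4$, we have $\sum_x(1+v)^2\le9d$. The total rise over all coordinates and episodes is therefore at most $72d\Lambda/\nu$.

The coordinates of $z_k$ average to $1$ and $\psi$ is convex, so $\sum_x\psi(z_k(x))\ge d\,\psi(1)$. Thus the total fall is at most the total rise. Each reset needs variation at least $\rho$, so the number of resets up to time $k$ is at most
$$\frac{144\,d\Lambda}{\nu\rho}=O\Big(\frac{d\Lambda^2}{\nu^2}\Big). \tag{10}$$
By the safeguard, this bounds the number of transfer changes on every run.

**Step 3: The Cost of Lazy Updates.** Keep the hypothesis of Step 2. Split each coordinate's history up to time $k$ into periods between resets. Suppose $1/z$ moves from $u$ to $v$ over a period. By (9), this period contributes
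$$\frac1d\Big[2u^3\Big(\frac1v-\frac1u\Big)+v^2-u^2\Big]=\frac{(v-u)^2}{d}\Big(1+\frac{2u}v\Big)$$
to $C_k+\phi_k-1$.

Over a period, $\psi=v+\ln v$ changes by at most $2\rho$. So $|v-u|\le2\rho$ and $u/v\le e^{2\rho}$, and the contribution is at most $13\rho^2/d$. The number of periods is at most $d$ plus the bound (10). Therefore
$$C_k+\phi_k\le1+\frac{1872\,\Lambda\rho}{\nu}+13\rho^2\le2. \tag{11}$$

**Step 4: Rationality Keeps the Barrier Bounded.** In case (b), put $E=\sqrt{2n\ln(4d^2/\delta)}$. Consider the martingales with the following increments:

- $(X_l-\mu_l)(s,a)$, for each pair $(s,a)$;
- $\langle r+\tau_l,X_l-\mu_l\rangle/(2H(1+A))$;
- $\mathbf 1\{(s,a,s')\text{ occurs in episode }l\}-X_l(s,a)P(s'\mid s,a)$, for each triple.

All increments are bounded by $1$ in absolute value. By the maximal Azuma inequality, with probability at least $1-\delta$ all these martingales stay in $[-E,E]$. We work on this event. In case (a), they vanish and we take $E=0$.

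A large enough polynomial in (b) makes $E/B$ smaller than any prescribed inverse polynomial in $S,K,H,1/\nu$. In particular, $(d+2H)(1+A)E\le2B$. Note also that $E/n\le\varepsilon E/B$.

Let $\mu_0$ be the occupancy of the uniform policy, so that $\Pi\mu_0=0$. Define
$$\bar X_k=\frac{t_0\mu_0+\sum_{l\le k}X_l}{t_k},\qquad \bar\mu_k=\frac{t_0\mu_0+\sum_{l\le k}\mu_l}{t_k},\qquad \bar\tau_k=\frac{\sum_{l\le k}\tau_l}{t_k}.$$
Then $\sum_{l\le k}\langle\tau_l,X_l-\bar X_k\rangle=2BC_k$. For any mixture $\mu$ of occupancy measures, it follows that
$$t_k\langle r+\bar\tau_k,\mu-\bar X_k\rangle=t_0\langle r,\mu-\mu_0\rangle+\sum_{l\le k}\langle r+\tau_l,\mu-X_l\rangle+2BC_k .$$
The first term on the right is at most $t_0H=B$. Replacing $X_l$ by $\mu_l$ and $\bar X_k$ by $\bar\mu_k$ costs at most $(d+2H)(1+A)E\le2B$. Rationality then gives
$$t_k\langle r+\bar\tau_k,\ \mu-\bar\mu_k\rangle\le4B+2BC_k. \tag{12}$$
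Taking $\mu=\bar\mu_k$ shows $C_k\ge-2$, and (11) then gives $\phi_k\le4$. By induction, the safeguard is never triggered. Hence $z_n>0$ and $C_n\le2$.

**Step 5: Reading Off the Transfers.** Since $z_n>0$, every coordinate of $\Pi\bar X_n$ exceeds $-\nu/(2K)$. Every state has mass at least $\nu$ under $\bar\mu_n$. Hence
$$\bar\mu_n(s,a)\ge\frac\nu K-\frac\nu{2K}-\frac{2E}n\ge\frac\nu{4K}.$$

Let $w=r+\bar\tau$. The Bellman equations give $\langle\operatorname{gap}_w,\bar\mu_n\rangle=\max_\pi\langle w,\mu^\pi-\bar\mu_n\rangle$, which is at most $8B/n$ by (12). Therefore
$$0\le\operatorname{gap}_w\le\frac{32KB}{\nu n}\le\frac\varepsilon{2H}.$$

The Bellman equations also give $r=-\bar\tau-\operatorname{gap}_w+(V_w-PV_w)$. The last term telescopes along trajectories and leaves gaps unchanged (Ng, Harada and Russell, 1999). Subtracting $\operatorname{gap}_w$ from a reward lowers each optimal $Q$-value and $V$-value by an amount in $[0,\varepsilon/2]$. Thus
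$$\|\tau^\star-\operatorname{gap}_{-\bar\tau}\|_\infty\le\varepsilon/2 .$$
This completes case (a).

In case (b), each pair is visited at least $n\nu/(4K)-t_0-E\ge n\nu/(8K)$ times. Each row of the empirical kernel is therefore within $8SKE/(\nu n)$ of the true row in $\ell_1$. Backward induction shows that using the empirical kernel changes $\operatorname{gap}_{-\bar\tau}$ by at most
$$2H^2A\cdot\frac{8SKE}{\nu n}\le\frac\varepsilon2 .$$
Hence $\|\hat\tau-\tau^\star\|_\infty\le\varepsilon$. ∎
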